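# Off-Policy Interval Estimation Without Time Stamps: The Bias–Uncertainty Tradeoff Cannot Be Broken

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Li, Zhu and Qu propose confidence intervals for a policy value under arbitrary adaptive data collection. Their intervals pay for a deviation bound that is uniform over a class of importance weights, and they ask whether the resulting tradeoff with misspecification bias can be avoided. We show that no interval that ignores the order of the transitions can avoid it, even if short length is required only on i.i.d. data. In a nonparametric model, at every Markov decision process (MDP) and for every uniformly overlapping family of data distributions, the radius is at least a quantile of the Gaussian supremum over the weight class. This bound is attained up to constants in finite MDPs. In smooth MDPs of dimension $d$, with weight smoothness $\alpha<d/2$ and value smoothness $\beta>d/2$, the optimal length is of order $n^{-(\alpha+\beta)/(2\beta+d)}$. In general MDPs, a weight class of pseudo-dimension one can force constant length at every sample size. In each setting we exhibit a gap between these limits and what is possible when each transition is marked as early or late.

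## 1. Introduction

Off-policy evaluation uses logged transitions to assess a policy before it is deployed. In medicine and other settings where mistakes are expensive, the assessment needs a confidence interval. Logs are often produced by policies that were revised as data arrived, and the interval should remain valid in that case.

For independent data, marginalized importance sampling is a standard route to point estimates [2, 3], and cross-fitting removes Donsker conditions on the estimated weights [4]. Jiang and Huang [5] turned misspecification of the weights into a value interval. Feng et al. [6] gave finite-sample kernel intervals under the sole condition that each transition follows the MDP given the past. Zhou, Li, Zhu and Qu [1] treat general weight classes under the same condition. They observe that enlarging the class reduces bias and increases uncertainty, and they propose two constructions intended to remove this tradeoff.

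Two kinds of negative results are close to our question. Adaptive designs can cost a factor of the dimension in linear regression [7, 8]. Those bounds measure the error on the adaptive design itself, so they leave room for intervals that are always valid and are short on i.i.d. data. Uniform martingale laws of large numbers are governed by sequential complexities [9, 10]. Those results limit arguments based on uniform deviations, but they do not show that an interval must use such an argument.

The intervals of [1, 6] depend only on the multiset of transitions. So do all count-based methods, and so do bootstrap and cross-fitting schemes that resample transitions at random. We call such procedures *order-free* and determine how short they can be. Our contributions are as follows.

First, we prove a converse to the uniform deviation condition of [1]. It holds at each individual MDP and for each weight class. In finite MDPs it identifies the optimal radius, up to constants, as the Gaussian width of the class.

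Second, we find the minimax length in smooth MDPs. It is the minimum of a bias–uncertainty curve and is attained by the basic interval of [1]. Root-$n$ length is impossible when the weights are rougher than the Donsker threshold, however smooth the value function is.

Third, for a model built from an arbitrary binary class, we show that order-free intervals can shrink uniformly if and only if the class has finite Littlestone dimension. Two guarantees in [1] therefore cannot hold as stated.

Lastly, we show that one bit of timing information per transition overcomes these limits. This comparison uses the familiar device of choosing weights from earlier data [11, 12, 13]. The lower bounds are the new part.

Section 2 fixes notation. Section 3 gives the converse, Section 4 treats smooth and general MDPs, and Section 5 discusses limitations. The proofs are in the appendix.

## 2. Preliminaries

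### 2.1. Markov Decision Process

The discount factor $\gamma\in(0,1)$, the target policy $\pi$ and the initial distribution $\nu$ are known. An MDP consists of a kernel $P(\cdot\mid x)$ and a reward $|r(x)|\le1$, where $x=(s,a)\in\mathcal X$. We write $q^\pi$ for the action-value function, $d^\pi$ for the normalized discounted visitation, and $J=q^\pi(\nu,\pi)$ for the return. A distribution in an argument of $q$ means that the argument is averaged.

The log consists of records $z_i=(x_i,r_i,s_i')$, $i\le n$. A *logger* is any possibly randomized rule that chooses $x_i$ from the past. Then $r_i=r(x_i)$, and $s_i'$ is drawn afresh from $P(\cdot\mid x_i)$. This is the data condition of [1, 6]. An *i.i.d. log with design $\mu$* draws the $x_i$ independently from $\mu$. We fix $\delta\in(0,1/4]$.

**Definition 2.1.** An interval $I_n$ is *honest* over a class $\mathcal Q$ if $\Pr(J\in I_n)\ge1-\delta$ for every MDP with $q^\pi\in\mathcal Q$ and every logger. It is *order-free* if it is a function of the multiset of records and an independent random seed. A *split* interval may also use which records were among the first $n_0$, for one fixed $n_0$.

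Define the bounded, conditionally centered residual
$$\rho(z)=\frac{r(x)+\gamma q^\pi(s',\pi)-q^\pi(x)}{1-\gamma}.$$
If $P'$ is another kernel and the reward is unchanged, telescoping gives
$$J(P')-J(P)=\mathbb E_{x\sim d^\pi_{P'},\,s'\sim P'(\cdot\mid x)}\,\rho_P(z).\tag{1}$$

### 2.2. Marginalized Importance Sampling and the Neutral Interval

For a weight function $\tau$, put
$$M_n(q,\tau)=q(\nu,\pi)+\frac1n\sum_i\frac{\tau(x_i)\{\gamma q(s_i',\pi)-q(x_i)\}}{1-\gamma},\qquad b_n(\tau)=\sup_{q\in\mathcal Q}|M_n(q,\tau)|,$$
and $\widehat J_\tau=\sum_i\tau(x_i)r_i/\{n(1-\gamma)\}$. Then $J=\widehat J_\tau+M_n(q^\pi,\tau)-n^{-1}\sum_i\tau(x_i)\rho(z_i)$. Suppose that, for every MDP and logger,
$$\Pr\Big(\sup_{\tau\in\Omega}\Big|\frac1n\sum_i\tau(x_i)\rho(z_i)\Big|>\sigma_n\Big)\le\delta.\tag{2}$$
The intersection over $\tau\in\Omega$ of the intervals $\widehat J_\tau\pm\{b_n(\tau)+\sigma_n\}$ is then honest and order-free, and
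$$|I_n|\le2\inf_{\tau\in\Omega}b_n(\tau)+2\sigma_n.\tag{3}$$
This is a symmetric version of the *neutral interval* of [1, Theorem 3.2]. The two terms in (3) are its bias and its uncertainty.

## 3. Necessity of Uniform Uncertainty Quantification

In this section we show that a limiting form of (2) is necessary for every order-free interval, whether or not the interval is built from weights.

### 3.1. A Lower Bound for Every Weight Class

Fix an MDP $(P,r)$ and finite measures $\underline\mu\le\overline\mu$ such that $\overline\mu\le\Lambda\underline\mu$ and $d^\pi\le\Lambda\underline\mu$ for some $\Lambda<\infty$. Let $\mathcal D$ be any family of designs between $\underline\mu$ and $\overline\mu$. Its weight class is $\Omega=\{\tau_\mu:\mu\in\mathcal D\}$, where $\tau_\mu$ is the density of $d^\pi$ with respect to $\mu$.

A sequence $I_n$ has *radius $\sigma$ on $\mathcal D$* if $\Pr(|I_n|>2\sigma/\sqrt n)\to0$ under the i.i.d. log from this MDP, for each $\mu\in\mathcal D$. No uniformity is required.

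For a finite measure $m$, let $\langle u,v\rangle_m=\iint uv\,P(ds'\mid x)\,m(dx)$. Let $(G^m_\tau)_{\tau\in\Omega}$ be a separable centered Gaussian process with covariance $\langle\tau\rho,\tau'\rho\rangle_m$, and define
$$w_p(m)=\inf\Big\{w\ge0:\Pr\big(\sup_{\tau\in\Omega}|G^m_\tau|>w\big)\le p\Big\}.$$

A *score* is a bounded function $u(x,s')$ with $\int u(x,s')P(ds'\mid x)=0$ for all $x$. It is *admissible* if the $q$-function of $P_{u,n}=(1+u/\sqrt n)P$ lies in $\mathcal Q$ for all large $n$. We call $\mathcal Q$ *nonparametric at $P$* if the admissible scores are $\|\cdot\|_{\overline\mu}$-dense among all scores. This holds, for example, when $\mathcal Q$ is unrestricted.

**Theorem 3.1 (Converse).** *Let $\mathcal Q$ be nonparametric at $P$. If honest order-free intervals have radius $\sigma$ on $\mathcal D$, then*
$$\Pr\Big(\sup_{\tau\in\Omega}|G^{\underline\mu}_\tau|>\sigma\Big)\le2\delta .$$
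*In other words, $\sigma\ge w_{2\delta}(\underline\mu)$.*

In particular, no finite radius is possible if the Gaussian process indexed by $\Omega$ is unbounded. The proof uses only loggers that change their design once.

**Remark 3.1.** Berk et al. [14] show that simultaneous inference is necessary when the target of inference is selected arbitrarily. Here the target is fixed, and the logger selects only the design. The proof combines a Gaussian limit experiment, of the kind used for batched designs in [15], with Hunt–Stein averaging.

### 3.2. Tightness in Finite MDPs

**Theorem 3.2 (Attainability).** *Let $\mathcal X$ be finite, $\underline\mu>0$ everywhere, and $\mathcal Q$ unrestricted.*

*(i) Honest order-free intervals attain every radius $\sigma>w_{\delta/2}(\overline\mu)$.*

*(ii) Honest split intervals attain every radius $\sigma>\Phi^{-1}(1-\delta/4)\sup_{\mu\in\mathcal D}\|\tau_\mu\rho\|_\mu$, where $\Phi$ is the standard normal distribution function.*

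The mean, median and upper quantiles of a Gaussian seminorm are comparable. Together with Anderson's inequality, this shows that the optimal order-free radius is $\mathbb E\sup_\tau|G_\tau^{\underline\mu}|$, up to factors depending only on $\delta$ and $\Lambda$. The split radius has no complexity term.

**Corollary 3.1.** *In a finite MDP, let $\mu_0$ be a positive design, $\mathcal D=\{\mu:\mu_0/3\le\mu\le3\mu_0\}$, and*
$$a_x=d^\pi(x)\sqrt{\operatorname{Var}(\rho\mid x)/\mu_0(x)}.$$
*Up to factors depending only on $\delta$, the optimal order-free radius is $\sum_xa_x$, while split intervals attain $(\sum_xa_x^2)^{1/2}$.*

Madhow et al. [16] bound the error of the plug-in estimator on adaptive episodic data by a sum of the first form, and raise the question of its gap to the i.i.d. rate. For discounted transition logs, Corollary 3.1 shows that no function of the counts closes the analogous gap, which can be as large as $\sqrt{|\mathcal X|}$.

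## 4. The Curse of Tradeoff

We now consider the two settings in which [1] seeks to remove the tradeoff.

### 4.1. Smooth MDPs

Let the state space be $[0,1]^d$, let the actions be $\{0,1\}$, let $\nu$ be uniform, and let $\pi$ always choose action $1$. Fix $\alpha>0$ and $\beta>d/2$. Let $\mathcal Q$ be the ball of radius $R$ in the Sobolev space $H^\beta(\mathcal X)$. This is a reproducing kernel Hilbert space with a bounded kernel, as in [1, Section 4.2].

Write $P^\pi g(x)=\mathbb E[g(s',\pi)\mid x]$. Let $\mathcal P$ consist of the MDPs and i.i.d. designs such that $q^\pi\in\mathcal Q$, the density of $\mu$ lies in $[1/R,R]$, and
$$\|\tau_\mu\|_{C^\alpha}\le R,\qquad \|P^\pi g\|_{H^\beta}\le R\|g\|_{L^2}\ \text{ for all bounded }g.$$

**Theorem 4.1 (Minimax length).** *Let $\alpha\ne d/2$, and let $R$ be large enough in terms of $\alpha,\beta,d,\gamma$. As $n\to\infty$,*
$$\inf_{I_n\ \text{honest, order-free}}\ \sup_{\mathcal P}\ \mathbb E|I_n|\ \asymp\ n^{-\min\left\{\frac12,\ \frac{\alpha+\beta}{2\beta+d}\right\}},$$
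*and a neutral interval attains this rate. If $\beta>d$, an honest split interval has length $O_P(n^{-1/2})$ uniformly over $\mathcal P$, for every $\alpha>0$.*

For $\alpha<d/2$, weights resolved on $K$ cells give the bias bound $K^{-(\alpha+\beta)/d}$ and the uncertainty $K^{1/2-\alpha/d}/\sqrt n$. The minimax length is the minimum of their sum over $K$. Hence no choice of kernel, penalty or random sample splitting improves on this tradeoff.

The hard instances couple bumps in the design with bumps in the value function, as in [17]. The new step is Lemma A.1. It shows that one policy update, followed by shuffling, imitates this coupling up to an exponentially small error while the return is systematically different.

### 4.2. General MDPs

Let $\mathcal H$ be a countable class of at least two $\{0,1\}$-valued functions on a countable set $\mathcal Z$. Its *Littlestone dimension* is at least $L$ if there are points $\zeta_l(y)\in\mathcal Z$, each depending only on $y_1,\dots,y_{l-1}$, with the following property. For every $y\in\{0,1\}^L$, some $h_y\in\mathcal H$ satisfies $h_y(\zeta_l(y))=y_l$ for all $l\le L$.

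Take one action. The states are the initial state $s^0$, the square $U=[0,1)^2$, the set $\mathcal Z$, and two further states $\oplus,\ominus$. Define $\mathcal Q=\{q_0,q_1\}$ and $\Omega=\{\tau_h:h\in\mathcal H\}$ as follows.

| | $s^0$ | $U$ | $\mathcal Z$ | $\oplus$ | $\ominus$ |
|---|---|---|---|---|---|
| $q_0$ | $0$ | $0$ | $0$ | $1$ | $-1$ |
| $q_1$ | $\gamma^3$ | $\gamma^2$ | $\gamma$ | $1$ | $1$ |
| $\tau_h$ | $4(1-\gamma)$ | $4(1-\gamma)\gamma$ | $8(1-\gamma)\gamma^2h$ | $4\gamma^3$ | $0$ |

The pseudo-dimension of $\Omega$ equals the VC dimension of $\mathcal H$. An i.i.d. instance is *well specified* if $q^\pi\in\mathcal Q$ and $d^\pi=\tau_h\mu$ for some $h\in\mathcal H$.

**Theorem 4.2 (Littlestone dichotomy).** *There is a constant $C$, depending only on $\gamma$ and $\delta$, such that the following hold.*

*(i) If the Littlestone dimension is at least $L$, then for every honest order-free interval some well-specified instance has*
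$$J=\gamma^3\qquad\text{and}\qquad\Pr(0\in I_n)\ge1-\delta-3n/\sqrt L .$$

*(ii) If the Littlestone dimension is $L<\infty$, an honest neutral interval has $\mathbb E|I_n|\le C\sqrt{L/n}$ on all well-specified instances.*

*(iii) If the VC dimension is $V<\infty$, an honest split interval has $\mathbb E|I_n|\le C\sqrt{V/n}$ on all well-specified instances.*

Thresholds on the rationals have VC dimension one and infinite Littlestone dimension. For this class and every $n$, each honest order-free interval has worst-case expected length at least $(1-2\delta)\gamma^3$. A split interval has length $O(n^{-1/2})$.

**Remark 4.1.** Theorem 3.3 of [1] asserts (2) with $\sigma_n$ determined by the pseudo-dimension. By (3), this would give an order-free interval of vanishing length for thresholds. Theorem 4.2 of [1], with penalty $\lambda^-=n^{-1/2}$, would give an order-free lower confidence bound within $O_P(n^{-1/2})$ of $J$. Both conclusions contradict part (i), so these two theorems need a stronger assumption than the stated data condition.

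## 5. Discussion

Among order-free procedures, the neutral interval with a correct deviation bound is rate-optimal in smooth MDPs, and its dependence on the weight class is necessary. Improving on it requires timing information or a restriction on the logger. In practice, logs should retain time stamps, and folds should be formed by time.

Three gaps remain. Theorems 3.1 and 3.2 differ in the confidence level and the reference measure. Theorem 4.1 omits $\alpha=d/2$. Theorem 4.2 locates the required sample size only between $\sqrt L$ and $L$. Our lower bounds also use logs of separate transitions. They do not apply to a model restricted to one continuous-state trajectory, where the order can usually be recovered from the states.

## Appendix A. Technical Proofs

In the lower bounds, a logger fills $n$ numbered slots in an order of its choice. An order-free interval is a function of the filled slots and the seed. Honesty applies to every pair of an MDP and a logger, so the logger may be tailored to the MDP.

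### A.1. Proof of Theorem 3.1

By monotone convergence we may take $\mathcal D$ finite. Discard designs until the functions $\tau_\mu\rho$ are nonzero and distinct up to sign in $\|\cdot\|_{\underline\mu}$. This does not change the supremum, and if no design remains the claim is trivial. For $\xi\in\mathbb R^{\mathcal D}$, let $\phi(\xi)$ be a design maximizing $|\xi_\mu|$. The maximizer is almost surely unique when $\xi$ has the law of $G^{\underline\mu}$.

*Step 1: the logger.* Fix a score $u$. Put $\kappa=\underline\mu(\mathcal X)$ and $\lambda_\mu=d\underline\mu/d\mu$. The logger draws independent marks $B_i\sim\mathrm{Bernoulli}(\kappa)$. It fills the slots with $B_i=1$ using the design $\underline\mu/\kappa$, and computes
$$\xi_{n,\mu}=\frac1{\sqrt n}\sum_iB_i\,\tau_\mu(x_i)\rho(z_i)-\langle\tau_\mu\rho,u\rangle_{\underline\mu},\qquad\mu\in\mathcal D.$$
It then fills any remaining slots using the design $\{\phi(\xi_n)-\underline\mu\}/(1-\kappa)$.

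Let $Q_{\mu,u'}$ be the law of i.i.d. pairs $(z_i,B_i)$, where $z_i$ has design $\mu$ and kernel $P_{u',n}$, and $B_i\mid z_i\sim\mathrm{Bernoulli}(\lambda_\mu(x_i))$. When the logger runs in $P_{u',n}$, the law of the marked slots agrees with $Q_{\mu,u'}$ on the event $\{\phi(\xi_n)=\mu\}$.

*Step 2: honesty.* Let $T_n$ be $\sqrt n$ times the midpoint of $I_n-J(P)$, with $T_n=\infty$ if $I_n$ is empty or unbounded. The visitation of $P_{u,n}$ converges to $d^\pi$ in total variation. By (1),
$$\sqrt n\{J(P_{u,n})-J(P)\}\to\dot J(u):=\langle\rho,u\rangle_{d^\pi}=\langle\tau_\mu\rho,u\rangle_\mu .$$
We claim that, for every $\sigma'>\sigma$,
$$\limsup_n\sum_\mu Q_{\mu,u}\big(\phi(\xi_n)=\mu,\ |T_n-\dot J(u)|>\sigma'\big)\le\delta.\tag{4}$$

Run the logger in $P_{u',n}$ with $u'$ admissible. The radius bound persists under $Q_{\mu,u'}$ by contiguity. Honesty therefore gives (4) with $Q_{\mu,u'}$ and $\dot J(u')$ in place of $Q_{\mu,u}$ and $\dot J(u)$, for every $\sigma'>\sigma$. Both $|\dot J(u-u')|$ and the limiting Hellinger distance between $Q_{\mu,u}$ and $Q_{\mu,u'}$ are $O(\|u-u'\|_{\overline\mu})$. Letting $u'\to u$ proves (4).

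*Step 3: the limit experiment.* Let $\mathcal V$ be the finite-dimensional span, modulo null functions, of all the scores $\tau_{\mu'}\rho$ and $\lambda_\mu\tau_{\mu'}\rho$ with $\mu,\mu'\in\mathcal D$. Fix $\mu$. Define $Y_n\in\mathcal V$ and $W_n\in\mathbb R^{\mathcal D}$ by
$$\langle Y_n,v\rangle_\mu=\frac1{\sqrt n}\sum_iv(z_i)\quad(v\in\mathcal V),\qquad W_{n,\mu'}=\frac1{\sqrt n}\sum_i\{B_i-\lambda_\mu(x_i)\}\tau_{\mu'}(x_i)\rho(z_i).$$
For $u\in\mathcal V$ we have $\xi_{n,\mu'}=\langle Y_n-u,\tau_{\mu'}\rho\rangle_{\underline\mu}+W_{n,\mu'}$.

Under $Q_{\mu,0}$, condition on the records and the seed. This fixes $(T_n,Y_n)$, because $I_n$ is order-free. Conditionally, $W_n$ is a sum of independent centered terms of size $O(n^{-1/2})$, and its covariance converges in probability to a constant. By Lindeberg's theorem and compactness, $(T_n,Y_n,W_n)$ converges weakly along a subsequence to $(T,Y,W)$. Here $T\in[-\infty,\infty]$, and $W$ is Gaussian and independent of $(T,Y)$. Take one subsequence for all $\mu$.

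For $u\in\mathcal V$, the log likelihood ratio of $Q_{\mu,u}$ to $Q_{\mu,0}$ is $\langle u,Y_n\rangle_\mu-\|u\|_\mu^2/2+o_P(1)$. By Le Cam's third lemma [19, Theorem 6.6], the limit under $Q_{\mu,u}$ is the null limit reweighted by $\exp(\langle u,Y\rangle_\mu-\|u\|_\mu^2/2)$. In this limit:

- $Y=u+Z$, with $Z$ standard Gaussian in $(\mathcal V,\langle\cdot,\cdot\rangle_\mu)$;
- the law of $T$ given $Y$ does not depend on $u$;
- $W$ keeps its law and remains independent of $(T,Y)$.

The limit $\xi$ of $\xi_n$ is a fixed linear function of $(Z,W)$, so the law of $(Z,\xi)$ can be read off at $u=0$. Thus $\xi$ has the law of $G^{\underline\mu}$, and $\dot J(Z)=\xi_\mu+e_\mu$. The variable $e_\mu$ is the limit of $n^{-1/2}\sum_i(1-B_i)\tau_\mu(x_i)\rho(z_i)$. It is jointly Gaussian and uncorrelated with $\xi$, hence independent of $\xi$.

Apply the portmanteau theorem to the open events on which $\mu$ is the unique maximizer and $|T-\dot J(u)|>\sigma'$. By (4), for every $u\in\mathcal V$,
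$$\sum_\mu\Pr\nolimits_{\mu,u}\big(\phi(\xi)=\mu,\ |D_\mu+\xi_\mu|>\sigma'\big)\le\delta,\qquad D_\mu:=T-\dot J(Y)+e_\mu.\tag{5}$$

*Step 4: averaging.* Draw $u$ uniformly from a cube in $\mathcal V$, independently of $(Z,W)$. As the cube grows, the total variation distance between $(u+Z,\xi,e_\mu)$ and $(u,\xi,e_\mu)$ tends to zero. We may therefore take $Y$ independent of $(\xi,e_\mu)$ in (5), still drawing $T$ from its conditional law given $Y$, at a cost of $o(1)$. After this change, $D_\mu$ is independent of $\xi$.

The law of $\xi$ is symmetric and $\phi(-\xi)=\phi(\xi)$. So the same bound $\delta+o(1)$ holds with $D_\mu-\xi_\mu$ in place of $D_\mu+\xi_\mu$. If $|\xi_\mu|>\sigma'$, then one of $|D_\mu\pm\xi_\mu|$ exceeds $\sigma'$. Hence $\Pr(\max_\mu|\xi_\mu|>\sigma')\le2\delta$. Letting $\sigma'\downarrow\sigma$ completes the proof. ∎

### A.2. Proof of Theorem 3.2

*(i) Construction.* Let $N_x$ and $N_{xs'}$ be the counts of pairs and transitions. Put $\bar N_x=\lceil n\overline\mu(x)+n^{2/3}\rceil$ and $E=\{1\le N_x\le\bar N_x\text{ for all }x\}$. Outside $E$, report $\mathbb R$. On $E$, the reward function is known.

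For a candidate kernel $P'$, with weights $\tau'_\mu$ and residual $\rho'$, let
$$S_n(P')=\sup_{\mu\in\mathcal D}\Big|\frac1{\sqrt n}\sum_i\tau'_\mu(x_i)\rho'(z_i)\Big|.$$
Let $c_n(P')$ be the least $c\ge0$ such that $\Pr_{P'}(E,\ S_n(P')>c)\le\delta-\delta/n$ for every logger. Accept $P'$ if $S_n(P')\le c_n(P')$ and
$$|N_{xs'}-N_xP'(s'\mid x)|\le\sqrt{2n\log(2n|\mathcal X|^2/\delta)}\quad\text{for all }x,s'.\tag{6}$$
Report the convex hull of the accepted values $J(P')$. By Azuma's inequality, the true kernel violates (6) with probability at most $\delta/n$. The interval is therefore honest, and it is order-free.

*Length.* On an i.i.d. log with $\mu\in\mathcal D$, we have $\Pr(E)\to1$, and all accepted kernels are within $O_P(\sqrt{\log n/n})$ of $P$. Let $\widehat P$ be the empirical kernel and $\widehat\tau(x)=nd^\pi_{\widehat P}(x)/N_x$. By (1),
$$J(\widehat P)-J(P')=\frac1n\sum_i\widehat\tau(x_i)\rho'(z_i).$$
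Uniformly over accepted $P'$, we have $\widehat\tau-\tau'_\mu=O_P(\sqrt{\log n/n})$, and (6) gives $\sum_{i:x_i=x}\rho'(z_i)=O(\sqrt{n\log n})$. Hence
$$\sqrt n\,|J(\widehat P)-J(P')|\le c_n(P')+o_P(1).$$
It remains to show that $\limsup c_n(P_n)\le w_{\delta/2}(\overline\mu)$ whenever $P_n\to P$.

Fix $w>w_{\delta/2}(\overline\mu)$ and $\eta>0$. Then $\Pr(\sup|G^{\overline\mu}|\ge w)<\delta/2$, because a finite-dimensional Gaussian seminorm either vanishes or has a strictly increasing distribution function on $[0,\infty)$.

For each $x$, draw in advance a list of $\bar N_x$ independent successors from $P_n(\cdot\mid x)$. Let any logger read from these lists, and stop it if it would overrun one. Let $\bar S_n$ be the statistic computed from the full lists. By the central limit theorem, $\bar S_n$ converges weakly to $\sup|G^{\overline\mu}|$.

On $E\cap\{S_n>w+\eta\}$, choose a design and a sign that witness the inequality. Given the log, the unread entries add to this signed sum independent centered terms of size $O(n^{-1/2})$. Their total is at least $-\eta$ with probability at least $1/2-o(1)$, uniformly. This follows from Chebyshev's inequality if the variance is at most $\eta^2/2$, and from the Berry–Esseen theorem otherwise. Hence, for large $n$ and every logger,
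$$\Pr(E,\ S_n>w+\eta)\le(2+o(1))\Pr(\bar S_n>w)<\delta-\delta/n.$$
This proves (i).

*(ii)* Let $\widehat\mu$ be the empirical design of the first $\lfloor n^{3/4}\rfloor$ records. Report $\mathbb R$ if it has a zero entry. Otherwise apply the construction above to the remaining records, with $\mathcal D=\{\widehat\mu\}$ and $\overline\mu=\widehat\mu$. Honesty holds conditionally on the first block.

On an i.i.d. log, $\widehat\mu-\mu=O_P(n^{-3/8})$, so again $\Pr(E)\to1$. The length argument applies with $\widehat\tau-\tau'_{\widehat\mu}=O_P(n^{-3/8})$ and with the limit $|N(0,\|\tau_\mu\rho\|_\mu^2)|$ for $\bar S_n$. ∎

### A.3. Proof of Corollary 3.1

Take $\underline\mu=\mu_0/3$ and $\overline\mu=3\mu_0$, and represent the Gaussian processes using independent standard normals $g_x$. Then $\sup|G^{\overline\mu}|\le3^{3/2}\sum_xa_x|g_x|$.

For signs $\epsilon_x$, the design $\mu(x)=\mu_0(x)/\{c_\epsilon(2+\epsilon_x)\}$ lies in $\mathcal D$, where $c_\epsilon\in[1/3,1]$ is the normalizing constant. For this design,
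$$G^{\underline\mu}_{\tau_\mu}=3^{-1/2}c_\epsilon\sum_x(2+\epsilon_x)a_xg_x .$$
One of the choices $\epsilon=\pm\operatorname{sign}(g)$ makes the absolute value at least $3^{-3/2}\sum_xa_x|g_x|$. Also $\|\tau_\mu\rho\|_\mu^2\le3\sum_xa_x^2$ for all $\mu\in\mathcal D$. Now apply Theorems 3.1 and 3.2 and the comparability of means and quantiles. ∎

### A.4. Proof of Theorem 4.1

Constants may depend on $\alpha,\beta,d,\gamma,\delta$, and in A.4.2 and A.4.3 also on $R$.

#### A.4.1. The lower bound

Fix a nonzero smooth function $f$ that vanishes on $[0,1/2]^d$, with $|f|\le1$ and $\int f=0$. Split $[0,1/2]^d$ into $K$ equal cubes. Let $\psi_k,\chi_k$ be rescaled copies of fixed nonzero smooth $[0,1]$-valued bumps, supported inside cube $k$, with $\chi_k=1$ on the support of $\psi_k$.

For $h\in[-1/2,1/2]^K$, put $\theta=\sum_kh_k\psi_k$. Let $P_h$ have transition density $1+a\theta(s)f(s')$, and let $r(s,a)=f(s)$. Since $f\theta=0$, direct substitution gives
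$$q^\pi(s,a)=f(s)+\gamma J+\gamma a\theta(s)\!\int\! f^2,\qquad d^\pi(s,1)=1+\gamma f(s)\!\int\!\theta,\qquad J=c_0\bar h .$$
Here $\bar h=K^{-1}\sum_kh_k$, and $c_0=\gamma(1-\gamma)^{-1}K\int\psi_1\int f^2>0$ does not depend on $K$.

Put $\eta=K^{-\alpha/d}/2$. For $\epsilon\in\{\pm1\}^K$, let $\mu_\epsilon$ draw a uniform state $s$ and choose action $1$ with probability $1/\{2+\eta\sum_k\epsilon_k\chi_k(s)\}$. Its density lies in $[1/3,2/3]$, and its weight function has bounded $C^\alpha$ norm. Scaling and interpolation give $\|\theta\|_{H^\beta}^2\le CK^{2\beta/d-1}\sum_kh_k^2$. Hence $(P_h,\mu_\epsilon)\in\mathcal P$ whenever this last quantity is bounded by a fixed constant and $R$ is large enough.

Suppose first that $\alpha>d/2$. Take $K=1$, a fixed design, and $h\in\{0,c/\sqrt n\}$. For small $c$, the two i.i.d. logs are within $1/4$ in total variation. An honest interval then contains both returns with probability at least $1/4$, which gives the bound $n^{-1/2}$.

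Now let $\alpha<d/2$. Take $K\asymp n^{d/(2\beta+d)}$, $N=n/K$ and $t=1/(10\sqrt N)$. Let $\varphi$ be the centered normal density with variance $t^2$. For a sign $e$, put $\lambda_e=(2+\eta e)/4$ and
$$p_e(v)=\varphi(v)\Big\{1+\frac e2\exp(\lambda_e^2/2)\sin(\lambda_ev/t)\Big\}.$$
This is a probability density bounded by $2\varphi$, with mean $et\lambda_e/2$ and second moment $t^2$.

Let $\mathbb P_{\rm iid}$ be the law of the slots in the following experiment. Draw independent fair signs $\epsilon_k$, then independent $h_k\sim p_{\epsilon_k}$, and then an i.i.d. log from $(P_h,\mu_\epsilon)$. Here and below we discard the mass on $\max_k|h_k|>1/2$, which is $o(1)$.

**Lemma A.1.** *For each $h$ there is a logger, with uniform states and one change of behavior policy, such that the following holds. Let $\mathbb P_{\rm ad}$ be the law of its slots in $P_h$ when the $h_k$ are i.i.d. with density $\varphi$. If $N\ge3$, then for every event $F$,*
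$$\mathbb P_{\rm iid}(F)\le\mathbb P_{\rm ad}(F)+13K\exp(-N/6).$$

*Proof.* Let $\underline\mu$ have constant density $1/4$, and put $u_{ki}=a_i\psi_k(s_i)f(s_i')$. The logger draws fair marks $B_i\in\{0,1\}$ and fills the slots with $B_i=1$ using the design $2\underline\mu$. It then draws independent signs $\epsilon_k$ with means
$$m_k=\frac12\operatorname{Im}\prod_{i:B_i=1}\Big(1+\frac{\mathrm i\,t\,u_{ki}}{1+h_ku_{ki}}\Big),$$
truncated to $[-1,1]$, where $\mathrm i=\sqrt{-1}$. It fills the other slots using the design $2(\mu_\epsilon-\underline\mu)$.

Let $E$ be the event that each cube contains at most $N$ of the states $s_i$. Each count has mean at most $N/2$, so $\mathbb P_{\rm iid}(E^c)\le K\exp(-N/6)$. On $E$, the product above has modulus at most $(1+4t^2)^{N/2}<2$, so no truncation occurs.

Write $L_k(v)=\prod_i(1+vu_{ki})$. We compare the densities of $(\epsilon,z_1,\dots,z_n)$ on $E$. The reference law draws $\epsilon$ uniformly and then an i.i.d. log from $(P_0,\mu_\epsilon)$.

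Given $h$, the adaptive density is the average of $\prod_kL_k(h_k)(1+\epsilon_km_k)$ over independent marks with means $(d\underline\mu/d\mu_\epsilon)(x_i)$. This mean equals $\lambda_{\epsilon_k}$ whenever $u_{ki}\ne0$. Moreover,
$$L_k(h_k)\,m_k=\tfrac12\operatorname{Im}\prod_i\{1+(h_k+\mathrm itB_i)u_{ki}\}$$
is affine in each mark, and different $k$ involve different records. The adaptive density, integrated over $h$, is therefore $\prod_kA_k$. The i.i.d. mixture has density $\prod_kA_k'$, where
$$A_k=\int_{-1/2}^{1/2}\Big\{L_k(v)+\frac{\epsilon_k}2\operatorname{Im}L_k(v+\mathrm it\lambda_{\epsilon_k})\Big\}\varphi(v)\,dv,\qquad A_k'=\int_{-1/2}^{1/2}L_k(v)\,p_{\epsilon_k}(v)\,dv.$$

If these integrals are extended to $\mathbb R$, they are equal. Indeed, $L_k$ is a real polynomial, so shifting the contour gives
$$\int L_k(v+\mathrm it\lambda)\varphi(v)\,dv=\int L_k(v)\varphi(v-\mathrm it\lambda)\,dv=\int L_k(v)\varphi(v)\exp(\lambda^2/2+\mathrm i\lambda v/t)\,dv.$$

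It remains to bound the tails. On $E$ we have $|L_k(v)|\le\exp(N|v|)$ for complex $v$. For real $|v|>1/2$ we have $|v|+t\le12v^2-2$. Each omitted tail is thus at most
$$2\exp(-2N)\int\exp(12Nv^2)\varphi(v)\,dv<3\exp(-2N).$$
Also $A_k'\ge2^{-N-1}$. Hence $A_k\ge\{1-12\exp(-N)\}A_k'$. Multiplying over $k$ and adding $\mathbb P_{\rm iid}(E^c)$ proves the lemma. ∎

In both experiments, $K^{-1}\sum_kh_k^2\le2t^2$ with probability tending to one. Since $K^{2\beta/d}t^2\asymp1$, with probability tending to one the MDP has $q^\pi\in\mathcal Q$ and the i.i.d. instance lies in $\mathcal P$.

The mean of $\bar h$ is $0$ in the adaptive experiment and $t\eta/8$ in the i.i.d. experiment. In both, its variance is at most $t^2/K$, which is $o(t^2\eta^2)$ because $\alpha<d/2$. Put $\ell=c_0t\eta/24$. With probability tending to one, $J\le\ell$ in the adaptive experiment and $J\ge2\ell$ in the i.i.d. experiment.

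Let $F$ be the event that $I_n$ misses $(-\infty,\ell]$. Honesty gives $\mathbb P_{\rm ad}(F)\le\delta+o(1)$, and Lemma A.1 transfers this bound to $\mathbb P_{\rm iid}$. Honesty in the i.i.d. experiment then gives $|I_n|\ge\ell$ with probability at least $1-2\delta-o(1)$. Finally,
$$\ell\asymp K^{1/2-\alpha/d}n^{-1/2}\asymp n^{-(\alpha+\beta)/(2\beta+d)}.$$

#### A.4.2. The neutral interval

Let $V_l$ consist of the functions that, for each action, are polynomials of degree at most $\lceil\max(\alpha,\beta)\rceil$ on each dyadic cube of side $2^{-l}$. For a large constant $C_1$, put
$$\Omega_j=\Big\{\sum_{l=0}^jg_l:\ g_l\in V_l,\ \|g_l\|_\infty\le C_12^{-l\alpha}\Big\}.$$

Expand $g_l$ in rescaled monomials on each cell. Its coefficients are $O(2^{-l\alpha})$. Under any logger, the sum over the log of one such monomial times $\rho$ is a martingale, with variance at most a constant times the expected cell count. The Cauchy–Schwarz and Markov inequalities give (2) for $\Omega_j$ with
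$$\sigma_n=Cn^{-1/2}\sum_{l\le j}2^{l(d/2-\alpha)}.$$

Now take an instance in $\mathcal P$. Let $\Pi$ be the $L^2(\mu)$ projection onto $V_j$. It is bounded in supremum norm, because the density of $\mu$ is bounded above and below. Telescoping the local Taylor polynomials of $\tau_\mu$ shows that $\tau^\circ=\Pi\tau_\mu$ lies in $\Omega_j$ and that $\|\tau^\circ-\tau_\mu\|_\infty\le C2^{-j\alpha}$. We also use the approximation bound $\|(1-\Pi)g\|_2\le C2^{-j\beta}\|g\|_{H^\beta}$ [20].

Put $\mathcal T=1-\gamma P^\pi$. For a fixed bounded $\tau$,
$$M(q,\tau):=\mathbb EM_n(q,\tau)=(1-\gamma)^{-1}\int(\tau_\mu-\tau)\,\mathcal Tq\,d\mu .$$
Point evaluation is bounded on $H^\beta$, so $M_n(\cdot,\tau)$ is an average of bounded i.i.d. elements of a Hilbert space. Consequently,
$$\mathbb Eb_n(\tau)\le\sup_{q\in\mathcal Q}|M(q,\tau)|+C\|\tau\|_\infty/\sqrt n.\tag{7}$$
By orthogonality, for $q\in\mathcal Q$,
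$$|M(q,\tau^\circ)|\le C\|(1-\Pi)\tau_\mu\|_2\,\|(1-\Pi)\mathcal Tq\|_2\le C2^{-j(\alpha+\beta)}.$$
Insert these bounds in (3) and take $2^j\asymp n^{1/(2\beta+d)}$. This gives the stated rate.

#### A.4.3. The split interval

Let $\beta>d$ and $2^j\asymp n^{1/(2\beta)}$, so that $K=\dim V_j=o(\sqrt n)$. Let $\widehat M$ denote $M_n$ computed on the first half of the log. Let $\widehat\tau\in V_j$ solve $\widehat M(v,\widehat\tau)=0$ for all $v\in V_j$, with $\widehat\tau=0$ if this linear system is singular. On the second half, use the neutral interval with $\Omega=\{\widehat\tau\}$ and $\sigma_n=C\|\widehat\tau\|_\infty/\sqrt n$. Conditionally on the first half, it is honest by Chebyshev's inequality.

For $k\ge1$ we have $\|(P^\pi)^kg\|_\infty\le C\|g\|_2$. The Neumann series therefore gives $\|v\|_2\le C\|\mathcal Tv\|_2$. For $v\in V_j$ we also have $\|(1-\Pi)\mathcal Tv\|_2\le C2^{-j\beta}\|v\|_2$. Hence, for large $n$, the population matrix of the system has bounded inverse in an orthonormal basis of $V_j$.

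The squares of the basis functions sum to $O(K)$ at every point. So the empirical matrix has error $O_P(K/\sqrt n)=o_P(1)$, and the functional $\widehat M(\cdot,\tau^\circ)$ on $V_j$ has norm $O_P(\sqrt{K/n})$. It follows that $\|\widehat\tau-\tau^\circ\|_2=O_P(\sqrt{K/n})$ and $\|\widehat\tau\|_\infty=O_P(1)$.

When the system is nonsingular, for $q\in\mathcal Q$,
$$M(q,\widehat\tau)=M(q-\Pi q,\widehat\tau)+(M-\widehat M)(\Pi q,\widehat\tau).$$
The first term is $O_P(2^{-j\beta})=O_P(n^{-1/2})$, uniformly in $q$. For the second term, use $\|\Pi q\|_\infty\le C\|q\|_{H^\beta}$. With $\tau^\circ$ in place of $\widehat\tau$, it is uniformly $O_P(n^{-1/2})$, as in (7). The difference is a centered average of bilinear forms on $H^\beta\times V_j$, each of Hilbert–Schmidt norm $O(\sqrt K)$, evaluated at $(q,\widehat\tau-\tau^\circ)$. It is therefore $O_P(K/n)$.

Applying (7) and (3) to the second half gives $|I_n|=O_P(n^{-1/2})$. ∎

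### A.5. Proof of Theorem 4.2

*(i)* Assume $n\le\sqrt L$, since otherwise the bound is negative. The use of logged states that the target policy never visits follows [18], and the adaptive walk down a shattered tree is standard [9, 10]. We arrange that the shuffled walk looks like an i.i.d. log.

The points $\zeta_1(y),\dots,\zeta_L(y)$ are distinct, because a repeated point could not receive both labels. In all MDPs below, $s^0$ moves uniformly into $U$, and $\oplus,\ominus$ are absorbing. Rewards vanish except for $r(\oplus)=1-\gamma$ and $r(\ominus)=\pm(1-\gamma)$.

*The i.i.d. instances.* Take a nonconstant $y\in\{0,1\}^L$, with $L_0$ zeros and $L_1$ ones. Let $\nu_b$ be uniform on $\{\zeta_l(y):y_l=b\}$. Every point of $U$ moves according to $\nu_1$. A point $\zeta\in\mathcal Z$ moves to $\oplus$ if $h_y(\zeta)=1$, and to $\ominus$ otherwise. Set $r(\ominus)=1-\gamma$.

The design gives mass $1/4$ to each of $s^0$, the uniform law on $U$, the law $(\nu_0+\nu_1)/2$, and $\oplus$. Then $q^\pi=q_1$, $J=\gamma^3$ and $d^\pi=\tau_{h_y}\mu$. Let $\mathbb P_{\rm iid}$ be the subprobability mixture that gives weight $2^{-L}$ to each nonconstant $y$.

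*The adaptive instances.* Number the distinct points of the tree by the residues modulo $T$. Draw independent uniform residues $\omega_0,\dots,\omega_{L-1}$. The point $(u_1,u_2)\in U$ moves to the point numbered $\lfloor Tu_1\rfloor+\omega_{\lfloor Lu_2\rfloor}$. Every point of $\mathcal Z$ moves to $\oplus$ or $\ominus$ with equal probability. Set $r(\ominus)=-(1-\gamma)$. For every $\omega$, we have $q^\pi=q_0$ and $J=0$.

The logger gives each slot a uniform type among $s^0,U,\mathcal Z,\oplus$. It gives each slot of type $U$ or $\mathcal Z$ an independent uniform level in $\{1,\dots,L\}$. If two levels coincide, it fills all slots with $s^0$. Otherwise it fills the slots of types $s^0$ and $\oplus$, and then builds $y$ for $l=1,\dots,L$ as follows.

- If level $l$ belongs to a $\mathcal Z$-slot, it queries $\zeta_l(y)$ and sets $y_l=1$ exactly when the successor is $\oplus$.
- If level $l$ belongs to a $U$-slot, it sets $y_l=1$. It draws $u_2$ uniformly, draws $u_1$ uniformly among the values leading to $\zeta_l(y)$, and queries $(u_1,u_2)$.
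- Otherwise it chooses $y_l$ by a fair coin.

Let $\mathbb P_{\rm ad}$ be the resulting law, averaged over $\omega$.

*Comparison.* Let $E$ be the event that the levels are distinct and the rows $\lfloor Lu_2\rfloor$ of the $U$-slots are distinct. Then $\mathbb P_{\rm ad}(E^c)\le n^2/L$. On $E$, averaging over $\omega$ makes the coordinates $u_1$ of the $U$-slots independent and uniform, given everything else. In both experiments, the records are the same function of $y$, the types, the levels and the points of $U$. Those points have density one on $E$.

Suppose there are $n_U$ slots of type $U$ and $n_Z$ slots of type $\mathcal Z$. Consider a configuration of $y$ and distinct levels $l_i$, with $y_{l_i}=1$ at every $U$-slot. Its masses in the adaptive and i.i.d. experiments are, respectively,
$$2^{-L}\Big(\frac2L\Big)^{n_U}\Big(\frac1L\Big)^{n_Z}\qquad\text{and}\qquad2^{-L}\Big(\frac1{L_1}\Big)^{n_U}\prod_{\mathcal Z\text{-slots }i}\frac1{2L_{y_{l_i}}}.$$
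Put $\Delta=|L_1-L_0|/L$. Since $2L_b\le(1+\Delta)L$, the i.i.d. mass is at least $1-n\Delta$ times the adaptive mass. This is also true for constant $y$, where $1-n\Delta\le0$.

In the adaptive experiment, given distinct levels, all but at most $n$ bits of $y$ are independent and fair. Hence $\mathbb E_{\rm ad}[\Delta\mathbf 1_E]\le(\sqrt L+n)/L$. For every event $F$ determined by the slots and the seed,
$$\mathbb P_{\rm iid}(F)\ge\mathbb P_{\rm ad}(F)-\frac n{\sqrt L}-\frac{2n^2}L\ge\mathbb P_{\rm ad}(F)-\frac{3n}{\sqrt L}.$$
Honesty gives $\mathbb P_{\rm ad}(0\in I_n)\ge1-\delta$. Some $y$ therefore satisfies (i).

*(ii)* Extend each $h$ by zero outside $\mathcal Z$. We use the sequential Rademacher bound of [10]: if each $\varepsilon_i$ is a fair sign given $x_1,\dots,x_i$ and the earlier signs, then
$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_i\varepsilon_ih(x_i)\Big|\le C\sqrt{Ln}.$$
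Let $B=2/(1-\gamma)^2$, so that $|\rho|\le B$. Given the log, draw independent signs $\varepsilon_i$ with means $\rho(z_i)/B$. They satisfy the condition above, because $\rho$ is conditionally centered. Jensen's inequality gives $\mathbb E\sup_h|\sum_ih(x_i)\rho(z_i)|\le CB\sqrt{Ln}$ under every logger.

Each $\tau_h$ is a fixed bounded function plus a fixed multiple of $h$. So Markov's inequality gives (2) with $\sigma_n=C\sqrt{L/n}$. On a well-specified instance, $b_n(\tau_h)$ at the true weight is the larger absolute value of two centered bounded averages. Its expectation is $O(n^{-1/2})$, and (3) gives the claim.

*(iii)* Choose $\widehat\tau\in\Omega$ to minimize the empirical bias on the first half of the log, to within $1/n$. On an i.i.d. log, the maximal inequality for VC classes gives $\mathbb E\sup_{q,\tau}|M_n-M|\le C\sqrt{V/n}$, where $M=\mathbb EM_n$. The true weight has $M(\cdot,\tau_h)=0$. Hence $\mathbb E\max_q|M(q,\widehat\tau)|\le C\sqrt{V/n}$.

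On the second half, use the neutral interval with $\Omega=\{\widehat\tau\}$ and $\sigma_n=C/\sqrt n$. Conditionally on the first half, it is honest by Chebyshev's inequality. Its expected length is at most $C\sqrt{V/n}$ by (3). ∎
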